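# A SHARP COMPARISON OF THE CQ AND MONOTONE CQ ALGORITHMS FOR NONEXPANSIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Shang and Wang remarked that every CQ algorithm can be replaced by its monotone version, which retains all earlier constraints. We determine the cost of this replacement. Both algorithms are run in Mann form, with parameters bounded away from one, on the same nonexpansive mapping in a Hilbert space and from the same point. Progress is measured by the squared distance from that point. We prove that $N$ monotone CQ steps recover the progress of $n$ CQ steps up to a relative loss $O(n/\sqrt N)$. For mappings of the whole space, $N$ CQ steps recover the progress of $n$ monotone CQ steps up to the smaller loss $O(n^2/N)$. When the Mann parameters are zero, both orders are attained for all $n\ge8$ and $N\ge n^2$, by mappings of Euclidean spaces depending on $n$ and $N$. Thus, for each small $\varepsilon$, the CQ algorithm can reach the solution in eight steps while the monotone algorithm needs of order $\varepsilon^{-4}$ steps to reach relative accuracy $\varepsilon$.

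*Mathematics Subject Classification.* Primary 47H09; Secondary 47H10, 47J26.

*Key words and phrases.* Nonexpansive mapping, CQ method, monotone CQ method, shrinking projection method, iteration complexity.

## 1. Introduction

The CQ method and its monotone modification have the same limit. The second keeps every half-space that it generates, so one expects it to be the faster of the two. This paper examines that expectation.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $T:C\to C$ be nonexpansive with fixed point set $F(T)\neq\emptyset$. Let $\{\alpha_k\}\subset[0,1)$ satisfy $\sup_k\alpha_k<1$. In 2003, Nakajo and Takahashi [1] studied the CQ algorithm

$$\begin{cases}u_0=x_0\in C,\\ y_k=\alpha_ku_k+(1-\alpha_k)Tu_k,\\ C_k=\{z\in C:\|y_k-z\|\le\|u_k-z\|\},\\ Q_k=\{z\in C:\langle u_k-z,x_0-u_k\rangle\ge0\},\\ u_{k+1}=P_{C_k\cap Q_k}x_0,\end{cases}\tag{1.1}$$

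whose construction goes back to Haugazeau [2] (see also [3]).

In 2008, Su, Shang and Wang [4] treated a monotone CQ algorithm of Ishikawa type for relatively nonexpansive mappings in Banach spaces. In a Hilbert space, with the inner parameters $\beta_k$ equal to $1$, it reads

$$\begin{cases}v_0=x_0,\quad C_{-1}=Q_{-1}=C,\\ y_k=\alpha_kv_k+(1-\alpha_k)Tv_k,\\ C_k=\{z\in C_{k-1}\cap Q_{k-1}:\|y_k-z\|\le\|v_k-z\|\},\\ Q_k=\{z\in C_{k-1}\cap Q_{k-1}:\langle v_k-z,x_0-v_k\rangle\ge0\},\\ v_{k+1}=P_{C_k\cap Q_k}x_0.\end{cases}\tag{1.2}$$

The inequality defining $Q_k$ in (1.2) holds automatically. Hence (1.2) is also the shrinking projection method of Takahashi, Takeuchi and Kubota [5].

**Theorem 1.1** ([1], [4], [5]). *Both $\{u_k\}$ and $\{v_k\}$ converge strongly to $p=P_{F(T)}x_0$.*

According to [4, Remark 3.2], any CQ method may be replaced by the corresponding monotone one. As regards convergence, this is well supported. He and Shi [6] derived convergence theorems for monotone variants from those for the CQ method. Bauschke, Chen and Wang [7] showed that a method retaining all its half-spaces needs no demiclosedness assumption. As regards speed, the closest work we know is that of Pang [8], who estimated the rate of Haugazeau's algorithm for convex constraints and gave examples in which it is slow. We know of no comparison of the speeds of (1.1) and (1.2) that is valid for every mapping. We therefore ask:

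*If one of the two algorithms does well on a given mapping, how badly can the other do on the same mapping?*

Put $\kappa=\inf_k(1-\alpha_k)/2$. The distances $\|u_k-x_0\|$ and $\|v_k-x_0\|$ increase to $\|p-x_0\|$, and they control the errors (Lemma 2.1). Our answer has two parts.

(1). For all $n,N\ge1$,
$$\|v_N-x_0\|^2\ge\Big(1-\frac{4n}{\kappa\sqrt N}\Big)\|u_n-x_0\|^2,$$
and, if $C=H$,
$$\|u_N-x_0\|^2\ge\Big(1-\frac{400\,n^2}{\kappa^2N}\Big)\|v_n-x_0\|^2 .$$

(2). For $\alpha_k\equiv0$, $n\ge8$ and $N\ge n^2$, both losses are optimal up to absolute constants. This remains true if the algorithm on the right is required to reach $p$ exactly at step $n$.

So neither algorithm dominates the other, and the worse guarantee belongs to the one that remembers more. Suppose that $C=H$, $\alpha_k\equiv0$, and one algorithm reaches $p$ at step $n\ge8$. For small $\varepsilon$, the worst-case number of steps that the other needs to come within $\varepsilon\|p-x_0\|$ of $p$ is of order $n^2\varepsilon^{-4}$ for the monotone CQ algorithm. It is only of order $n^2\varepsilon^{-2}$ for the CQ algorithm.

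The estimates in (1) use Browder's approximating curve [9]. The examples are built by prescribing finitely many values and applying Kirszbraun's theorem [10], as is customary in performance estimation [11]. The first contains a chain of orthogonal directions, a device familiar from [12]. The second contains a zigzag of the kind studied in [8].

## 2. Preliminaries

After a translation we assume that $x_0=0$. Write $g(x)=Tx-x$ and $\kappa_k=(1-\alpha_k)/2\in[\kappa,\frac12]$, and put
$$C_k(x)=\{z\in H:\langle z-x,g(x)\rangle\ge\kappa_k\|g(x)\|^2\},\qquad Q(x)=\{z\in H:\langle z-x,x\rangle\ge0\}.$$
We call $C_k(x)$ the *cut* at $x$. The two algorithms become
$$u_{k+1}=P_{C\cap C_k(u_k)\cap Q(u_k)}0,\qquad v_{k+1}=P_{C\cap C_0(v_0)\cap\dots\cap C_k(v_k)}0 .$$
The identity
$$2\langle z-x,g(x)\rangle-\|g(x)\|^2=\|z-x\|^2-\|z-Tx\|^2\tag{2.1}$$
shows that every cut contains $F(T)$.

We shall often use the usual multiplier rule. A point $y$ is the projection of $0$ onto a finite intersection of half-spaces $\{z:\langle z,a_i\rangle\ge c_i\}$ if and only if it lies in the intersection and is a nonnegative combination of those $a_i$ for which $\langle y,a_i\rangle=c_i$.

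The first lemma is standard.

**Lemma 2.1.** *Let $\{x_k\}$ be either $\{u_k\}$ or $\{v_k\}$.*

(i) *If $z\in C$ and $z\in C_i(x_i)$ for all $i<k$, then $z\in Q(x_k)$, and so $\|z-x_k\|^2\le\|z\|^2-\|x_k\|^2$. This applies to $z=p$.*

(ii) *$\|x_{k+1}\|^2-\|x_k\|^2\ge\kappa^2\|g(x_k)\|^2$.*

*Proof.* For $\{v_k\}$, (i) is the variational characterization of the projection. For $\{u_k\}$ it follows by induction, since that characterization gives $C\cap C_k(u_k)\cap Q(u_k)\subset Q(u_{k+1})$. In both cases $x_{k+1}\in Q(x_k)\cap C_k(x_k)$. Hence
$$\|x_{k+1}\|^2-\|x_k\|^2\ge\|x_{k+1}-x_k\|^2\ge\kappa^2\|g(x_k)\|^2.\qquad\square$$

In particular, an iterate that is a fixed point of $T$ equals $p$.

**Lemma 2.2** (Browder [9]). *For each $t>0$ there is a unique $b_t\in C$ with $Tb_t=(1+1/t)b_t$. It depends continuously on $t$, and $b_t\to p$ strongly as $t\to\infty$.*

For unbounded $C$, one applies Browder's theorem on the invariant set $\{x\in C:\|x-p\|\le\|p\|\}$.

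**Lemma 2.3.** *Let $x\in C$ and $\|x\|\le\|b_t\|$. Put $E_t(x)=\|b_t\|^2-\|x\|^2+\|b_t\|^2/t$. Then*
$$t^2\|g(x)\|^2\ge\|b_t\|^2-\|x\|^2,\tag{2.2}$$
$$\langle Tb_t-x,g(x)\rangle-\tfrac12\|g(x)\|^2\ge\frac{E_t(x)}{2t}.\tag{2.3}$$
*In particular, $Tb_t$ belongs to every cut at $x$.*

*Proof.* Write $b=b_t$, so that $g(b)=b/t$. Since $I-T$ is monotone,
$$t\langle g(x),b-x\rangle\ge\langle b,b-x\rangle=\frac{\|b\|^2-\|x\|^2+\|b-x\|^2}{2}\ge\|b-x\|\sqrt{\|b\|^2-\|x\|^2}.$$
This gives (2.2). By (2.1) and $\|Tb-Tx\|\le\|b-x\|$, the left side of (2.3) is at least
$$\frac{\|Tb-x\|^2-\|b-x\|^2}{2}=\frac{\langle b,b-x\rangle}{t}+\frac{\|b\|^2}{2t^2}\ge\frac{E_t(x)}{2t}.\qquad\square$$

The next lemma shows that neither algorithm can run far ahead of Browder's curve.

**Lemma 2.4.** *Let $\{x_k\}$ be either $\{u_k\}$ or $\{v_k\}$. For all $n\ge0$ and $t>0$,*
$$\|x_n\|\le(1+1/t)^n\|b_t\|,\qquad\text{and hence}\qquad\|b_t\|^2\ge\Big(1-\frac{2n}{t}\Big)\|x_n\|^2 .$$

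*Proof.* Suppose that $\|x_k\|\le\|b_s\|$ for some $s>0$. Then $\|x_i\|\le\|b_s\|$ for all $i\le k$. By Lemma 2.3, the point $Tb_s\in C$ lies in all the cuts at $x_0,\dots,x_k$. Lemma 2.1(i) gives $\|x_{k+1}\|\le(1+1/s)\|b_s\|$.

If $\|x_k\|\le\|b_t\|$, take $s=t$. If $\|b_t\|<\|x_k\|<\|p\|$, Lemma 2.2 provides $s>t$ with $\|b_s\|=\|x_k\|$. If $\|x_k\|=\|p\|$, then $\|x_{k+1}\|=\|x_k\|$. In every case
$$\|x_{k+1}\|\le(1+1/t)\max\{\|x_k\|,\|b_t\|\}.$$
The first assertion follows by induction, and the second by Bernoulli's inequality. $\square$

For the examples, a *datum* is a pair $(x,d)$ of vectors in a Euclidean space, and we always write $m=x+d$. Two data $(x,d)$ and $(x',d')$ are *compatible* if
$$\langle d-d',m-m'\rangle\le0.\tag{2.4}$$

**Lemma 2.5** (Kirszbraun [10]). *Given pairwise compatible data, there is a nonexpansive self-mapping $T$ of the whole space such that $Tx=x+2d$ for each datum $(x,d)$.*

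Indeed, (2.4) is equivalent to $\|(x+2d)-(x'+2d')\|\le\|x-x'\|$. When $\alpha_k\equiv0$, the cut at such a point $x$ is $\{z:\langle z-m,d\rangle\ge0\}$.

## 3. Main results

We keep the assumptions of Section 1 and the normalization $x_0=0$.

**Theorem 3.1.** *For all $n,N\ge1$,*
$$\|v_N\|^2\ge\Big(1-\frac{4n}{\kappa\sqrt N}\Big)\|u_n\|^2.\tag{3.1}$$
*If $C=H$, then also*
$$\|u_N\|^2\ge\Big(1-\frac{400\,n^2}{\kappa^2N}\Big)\|v_n\|^2.\tag{3.2}$$

*Proof.* *Step 1. An estimate for both algorithms.* Let $\{x_k\}$ be one of the two sequences, and let $\rho$ be the norm of the $n$th term of the other. We may assume that $\rho>0$. Put $\delta_k=1-\|x_k\|^2/\rho^2$. This sequence is nonincreasing, and $\delta_0=1$.

Suppose that $\delta_k>0$, and take $t=4n/\delta_k$. Lemma 2.4 gives $\|b_t\|^2-\|x_k\|^2\ge\rho^2\delta_k/2$. By Lemma 2.1(ii) and (2.2),
$$\delta_k-\delta_{k+1}\ge\frac{\kappa^2\delta_k^3}{32n^2}.$$
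If also $\delta_{k+1}>0$, then
$$\delta_{k+1}^{-2}-\delta_k^{-2}\ge2\delta_k^{-3}(\delta_k-\delta_{k+1})\ge\frac{\kappa^2}{16n^2}.$$
Summing, we obtain
$$\delta_k\le\frac{4n}{\kappa\sqrt k}\qquad(k\ge1).\tag{3.3}$$
This proves (3.1).

From now on $C=H$, $x_k=u_k$ and $\rho=\|v_n\|$. Write $r_k=\|u_k\|^2$ and $g_k=g(u_k)$.

*Step 2. The multipliers of a CQ step.* Suppose that $0<\|u_k\|<\rho$. Then $g_k\ne0$, since $\rho\le\|p\|$. Put $h=u_{k+1}-u_k$. By the multiplier rule,
$$u_{k+1}=\lambda u_k+\mu g_k,\qquad\lambda,\mu\ge0,\qquad\lambda\langle h,u_k\rangle=0 .$$
Here $\mu>0$, for otherwise $u_{k+1}=P_{Q(u_k)}0=u_k\notin C_k(u_k)$. Hence $\langle h,g_k\rangle=\kappa_k\|g_k\|^2$, and so $\langle h,u_{k+1}\rangle=\mu\kappa_k\|g_k\|^2$.

Since $\langle h,u_k\rangle\ge0$, we have
$$r_{k+1}-r_k\ge\langle h,u_{k+1}\rangle\ge\|h\|^2\ge\kappa_k^2\|g_k\|^2 .$$
Moreover, $0\le\langle h,u_k\rangle=(\lambda-1)r_k+\mu\langle g_k,u_k\rangle$. These relations give
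$$\mu\ge\kappa,\qquad\mu\|g_k\|^2\le\frac{r_{k+1}-r_k}{\kappa},\qquad1-\lambda\le\frac{\mu\|g_k\|}{\|u_k\|}.\tag{3.4}$$
Finally, for every $z\in H$,
$$\langle z-u_{k+1},u_{k+1}\rangle=\lambda\langle z-u_k,u_k\rangle+\mu\big(\langle z-u_k,g_k\rangle-\kappa_k\|g_k\|^2\big).\tag{3.5}$$

*Step 3. The time spent in one dyadic range.* Let $0<\delta\le\frac14$, and suppose that $\delta<\delta_k\le2\delta$ for $i\le k\le j$. Take $t=2n/\delta\ge1$ and $z=Tb_t$. By Lemma 2.4, $\|u_k\|<\|b_t\|$ for all $k\le j$. For these $k$, define
$$\psi_k=\frac{\langle z-u_k,u_k\rangle}{E_t(u_k)} .$$
Lemmas 2.3 and 2.1(i) give $\psi_k\ge0$. Also
$$2\langle z-u_k,u_k\rangle\le\|z\|^2-r_k=\|b_t\|^2-r_k+\Big(\frac2t+\frac1{t^2}\Big)\|b_t\|^2\le3E_t(u_k),$$
so $\psi_k\le\frac32$.

Let $i\le k<j$. Since $0<E_t(u_{k+1})\le E_t(u_k)$, relations (3.5) and (2.3) yield $\psi_{k+1}\ge\lambda\psi_k+\mu/(2t)$. Using (3.4) and the inequality $\frac32y\le\frac1{4t}+\frac94ty^2$, we get
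$$\psi_{k+1}-\psi_k\ge\mu\Big(\frac1{2t}-\frac{3\|g_k\|}{2\|u_k\|}\Big)\ge\frac{\mu}{4t}-\frac{9t}{4}\,\frac{\mu\|g_k\|^2}{r_k}\ge\frac{\kappa}{4t}-\frac{9t}{4\kappa}\,\frac{r_{k+1}-r_k}{r_i}.$$
Now sum over $k$. Since $r_j-r_i\le\delta\rho^2$ and $r_i\ge\rho^2/2$,
$$j-i\le\frac{6t}{\kappa}+\frac{18t^2\delta}{\kappa^2}=\frac{12n}{\kappa\delta}+\frac{72n^2}{\kappa^2\delta}\le\frac{78n^2}{\kappa^2\delta}.$$
Thus at most $79n^2/(\kappa^2\delta)$ indices $k$ satisfy $\delta<\delta_k\le2\delta$.

*Step 4. Summation.* We may assume that $\delta_N>0$. By (3.3), at most $64n^2/\kappa^2$ indices $k\ge1$ have $\delta_k>\frac12$. Every other index in $\{1,\dots,N\}$ belongs to a range of Step 3 with $\delta=2^{-l}$, $l\ge2$ and $2\delta\ge\delta_N$. The sum of $1/\delta$ over these ranges is at most $4/\delta_N$. Therefore
$$N\le\frac{64n^2}{\kappa^2}+\frac{316n^2}{\kappa^2\delta_N}\le\frac{400n^2}{\kappa^2\delta_N},$$
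which is (3.2). $\square$

**Corollary 3.2.** *For all $n,N\ge1$,*
$$\|v_N-p\|^2\le2\|p\|\,\|u_n-p\|+\frac{4n}{\kappa\sqrt N}\|p\|^2 .$$
*If $C=H$, then also*
$$\|u_N-p\|^2\le2\|p\|\,\|v_n-p\|+\frac{400n^2}{\kappa^2N}\|p\|^2 .$$

*Proof.* Combine Theorem 3.1 with Lemma 2.1(i) and the inequality $\|p\|^2-\|x\|^2\le2\|p\|\,\|x-p\|$, valid for $\|x\|\le\|p\|$. $\square$

The next theorem shows that the loss $n/\sqrt N$ cannot be reduced. In the example, the monotone algorithm is confined to the boundary of its first cut and moves there very slowly. The CQ algorithm forgets that cut, passes just behind it, and receives much deeper cuts.

**Theorem 3.3.** *Let $\alpha_k\equiv0$, $n\ge8$ and $N\ge n^2$. There is a nonexpansive self-mapping $T$ of a Euclidean space of dimension at most $50\sqrt N+2$ such that $u_n=p\ne0$ and*
$$\|v_k-p\|^2\ge10^{-5}\frac{n}{\sqrt N}\|p\|^2\qquad(0\le k\le N).$$

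*Proof.* *Step 1. The parameters.* Define positive numbers $\vartheta$, $W$, $R$ by
$$\vartheta^2=\frac{30\sqrt N}{n},\qquad W=10n\vartheta^2=300\sqrt N,\qquad R+1=\vartheta W .$$
Then $\vartheta>5$ and $W\ge2400$. Starting from $\theta_n=0$ and $w_n=W$, define, for $k=n-1,\dots,3$,
$$\theta_k=\frac{R+1-\theta_{k+1}}{w_{k+1}},\qquad w_k=w_{k+1}-1-\theta_k\theta_{k+1}.\tag{3.6}$$
Downward induction gives $0\le\theta_k\le2\vartheta$ and $w_k\ge W-5(n-k)\vartheta^2\ge W/2$. From (3.6),
$$(\theta_{k-1}-\theta_k)w_k=\theta_{k+1}(1+\theta_k^2)\ge0\qquad(4\le k\le n-1).$$
Hence $\theta_3\ge\dots\ge\theta_{n-1}=\vartheta$, and $W-w_3\ge(n-4)\vartheta^2\ge W/20$.

We have $4R(\theta_3-1)\le8\vartheta^2W\le W^2/10<w_3^2$. So there is $a\in[w_3/2,w_3)$ with
$$a(w_3-a)=R(\theta_3-1).\tag{3.7}$$
Put $S=w_3-\theta_3+1$ and $q=(S-a)/2$. Then $W/3\le S\le19W/20$. By (3.7), $2q=(\theta_3-1)(R/a-1)$, so $2\le q\le a/2$.

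Finally, let $L=\lfloor S/6\rfloor$ and $I=\lfloor W/400\rfloor$. We work in $\mathbb R\times\mathbb R\times\mathbb R^L$, whose dimension is at most $50\sqrt N+2$, and write $z=(z_e,z_f,z_Y)$. Let $e_1,\dots,e_L$ be the standard basis of $\mathbb R^L$. Put $\sigma_0=0$ and $\sigma_j=e_1+\dots+e_j$.

*Step 2. The data.* There are three groups.

(A) The three data
$$\begin{aligned}x&=0,&d&=(R,0,0);\\ x&=(R,0,0),&d&=(a/2,a/2,0);\\ x&=(R,a,0),&d&=(q,q,0).\end{aligned}$$
Their cuts are $z_e\ge R$, $\ z_e+z_f\ge R+a$ and $z_e+z_f\ge R+S$.

(B) For $3\le k\le n$, the point $y_k=(R+1-\theta_k,w_k,0)$. We assign $d=(\theta_k,1,0)$ if $k<n$, and $d=0$ if $k=n$.

(C) For each $s=S,S+10,\dots,S+10(I-1)$, the following block of $L+2$ data. The last column gives the cuts, with $Z=2(z_e-R)+z_f$:
$$\begin{aligned}x&=(R,s,6\sigma_{j-1}),&d&=(2,1,e_j),&&Z+\langle z_Y,e_j\rangle\ge s+6\quad(1\le j\le L);\\ x&=(R,s,6\sigma_L),&d&=(2,1,0),&&Z\ge s+5;\\ x&=(R,s+5,\sigma_L),&d&=(2,1,0),&&Z\ge s+10 .\end{aligned}$$
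All points of (C) satisfy
$$S\le x_f\le S+10I\le39W/40.\tag{3.8}$$

*Step 3. Compatibility.* Every datum in (B) or (C) satisfies
$$1\le m_e-R\le2,\quad S+1\le m_f\le W,\quad0\le d_e\le2\vartheta,\quad0\le d_f\le1,\quad\langle d_Y,m_Y\rangle\le1 .$$
Against the first datum of (A), the left side of (2.4) is therefore at most $-(R-2\vartheta)+W+1<0$.

The other two data of (A) have the form $x=(R,c,0)$, $d=(\gamma,\gamma,0)$, with $\gamma\ge2$ and $c+2\gamma\le S$. For such a datum against one in (B) or (C), the left side of (2.4) equals
$$(\gamma-d_e)\big(\gamma-(m_e-R)\big)-(\gamma-d_f)(m_f-c-\gamma)+\langle d_Y,m_Y\rangle.$$
This is at most $\gamma(\gamma-1)-(\gamma-1)(\gamma+1)+1=2-\gamma\le0$.

The left side of (2.4) for the remaining pairs is as follows.

- Within (A), it is $\gamma(c+2\gamma-R)\le0$ for pairs containing the first datum, and $-2q(a/2-q)\le0$ for the other pair.
- Within (B), it is $0$ for two indices below $n$, and $w_k+1-W\le0$ for the indices $k<n$ and $n$.
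- For (C) against $y_k$ with $k<n$, it is at most $-(\theta_k-2)+1<0$.
- For (C) against $y_n$, it is at most $2+(m_f-W)+1$, which is negative by (3.8).
- Within (C), only the last component contributes. The value is $0$ if the two vectors $d$ coincide, and $-4$ if their last components are $e_j\ne e_l$. It is $-5$ or $0$ if their last components are $e_j$ and $0$.

Lemma 2.5 now provides $T$, and $y_n\in F(T)$.

*Step 4. The CQ iterates.* Clearly $u_1=v_1=(R,0,0)$ and $u_2=v_2=(R,a,0)$. The point $y_3$ lies on the boundary of the cut $z_e+z_f\ge R+S$. By (3.7), it also lies on the boundary of $Q(u_2)$. It is a nonnegative combination of $(R,a,0)$ and $(1,1,0)$, since
$$\frac aR\le\frac{w_3}{R+1-\theta_3}\le1.$$
Hence $u_3=y_3$.

Let $3\le k<n$. By (3.6), $y_{k+1}=w_{k+1}(\theta_k,1,0)$, and this point lies on the boundary of the cut at $y_k$. It is therefore the projection of $0$ onto that cut. It belongs to $Q(y_k)$, because $y_k$ and $y_{k+1}-y_k$ have nonnegative coordinates. Thus $u_k=y_k$ for $3\le k\le n$. Since $y_n$ is fixed,
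$$u_n=p=(\vartheta W,W,0).$$

*Step 5. The monotone CQ iterates.* We claim that $v_3,v_4,\dots$ run through the points of (C) in the order listed. Each of these points satisfies all earlier cuts. Indeed, it has $z_e=R$, $z_f\ge S$ and nonnegative $z_Y$. Within its own block, the inequalities can be read off from the table. For an earlier block with parameter $s$, they follow from $z_f\ge s+10$.

It remains to exhibit multipliers. The cut $z_e\ge R$ is active at all these points. The cut immediately preceding block $s$ is active whenever $z_e=R$ and $z_f=s$. Its normal is $(c,1,0)$, where $c=1$ for the first block and $c=2$ for the others. For $0\le j\le L$,
$$(R,s,6\sigma_j)=6\sum_{l\le j}(2,1,e_l)+(s-6j)(c,1,0)+\lambda(1,0,0),$$
where $s-6j\ge0$ and $\lambda\ge R-2s>0$. Similarly,
$$(R,s+5,\sigma_L)=\sum_{l\le L}(2,1,e_l)+(s+5-L)(2,1,0)+(R-2s-10)(1,0,0),$$
with nonnegative coefficients. In both formulas, all the normals belong to earlier cuts that are active at the point. The claim follows by induction.

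The number of points in (C) is
$$I(L+2)\ge\frac{W}{800}\cdot\frac{W}{18}>N .$$
By (3.8), $\|v_k-p\|\ge W/40$ for all $k\le N$. Since $\|p\|^2\le2\vartheta^2W^2$,
$$\frac{\|v_k-p\|^2}{\|p\|^2}\ge\frac1{3200\,\vartheta^2}=\frac{n}{96000\sqrt N}.\qquad\square$$

We now exchange the roles of the algorithms. Here the CQ iterates zigzag, while the monotone algorithm escapes by using two opposite cuts at once.

**Theorem 3.4.** *Let $\alpha_k\equiv0$, $n\ge8$ and $N\ge n^2$. There is a nonexpansive mapping $T:\mathbb R^3\to\mathbb R^3$ such that $v_n=p\ne0$ and*
$$\|u_k-p\|^2\ge10^{-4}\frac{n^2}{N}\|p\|^2\qquad(0\le k\le N).$$

*Proof.* Write $z=(z_e,z_f,z_h)$. Put $S=100N/n\ge800$, $M=\lfloor n/2\rfloor$ and
$$\theta(s)=\frac4s+\sqrt{3+\frac{16}{s^2}}\qquad(s\ge S).$$
The function $\theta$ is decreasing and $s+\theta(s)$ is increasing. Also $\sqrt3<\theta(s)<1.74$, and
$$\theta(s)^2+1=\frac{8\theta(s)}{s}+4.\tag{3.9}$$

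*Step 1. The data.* There are four groups.

(A) The datum $x=0$, $d=(S,0,2)$.

(B) Let $s_1=S$, $s_{k+1}=s_k+8/s_k$ and $\epsilon_k=(-1)^{k-1}$. For $1\le k\le N$, take
$$x=(s_k,0,2\epsilon_k),\qquad d=(\theta(s_k),0,-\epsilon_k).$$
With $\theta_i=\theta(s_i)$, the first two of these cuts are
$$\theta_1(z_e-S)-z_h\ge\theta_1^2-1,\qquad\theta_2(z_e-S)+z_h\ge\theta_2^2-1+8\theta_2/S.\tag{3.10}$$
Both right sides lie in $[2,2.05]$. So there is a point $y_3=(S+\xi,0,\eta)$ at which both are equalities, and it has $1.1<\xi<1.2$ and $|\eta|<1$.

(C) For $3\le k<n-M$, let $s$ be the first coordinate of $y_k$. Take $x=y_k$ and $d=(\theta(s),0,0)$, and define $y_{k+1}=(s+\theta(s),0,0)$.

Write $y_{n-M}=(s_*,0,0)$. Then
$$S+1+\sqrt3\,(n/2-3)\le s_*\le S+2n\le2S .$$
The data in (B) have $m_e\le S+8N/S+2=S+0.08n+2$, and this is at most $s_*$ because $n\ge8$. Consequently every datum in (A), (B) or (C) has $m_e\le s_*$.

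(D) Put $\beta=(4Ms_*)^{-1/2}$, $w=s_*\tan(M\beta)$ and $y_n=(s_*,w,0)$. Since $M\beta<1$, we have $w\tan\beta\le4s_*M\beta^2=1$. For $0\le i\le M$, let
$$a_i=(\cos i\beta,\sin i\beta,0),\qquad a_i^\perp=(-\sin i\beta,\cos i\beta,0),\qquad y_{n-M+i}=\langle y_n,a_i\rangle a_i .$$
This agrees with the earlier definitions for $i=0$ and $i=M$. For $i<M$, take
$$x=y_{n-M+i},\qquad d=\langle y_n-x,a_{i+1}\rangle a_{i+1}.$$
At $y_n$ take $d=0$.

For $i<M$, the vector $y_n-x$ is a positive multiple of $a_i^\perp$. So $d$ is a positive multiple of $a_{i+1}$, and the cut is $\langle z-y_n,a_{i+1}\rangle\ge0$. Moreover $y_n-m=\|y_n-x\|\cos\beta\;a_{i+1}^\perp$ and $\|d\|=\|y_n-x\|\sin\beta$. Hence all data in (D) satisfy
$$d=\tan\beta\,(w-m_f,\;m_e-s_*,\;0),\qquad m_e\ge s_*,\qquad0\le m_f\le w,\qquad m_h=0.\tag{3.11}$$

*Step 2. Compatibility.* In (B) and (C), the pair $(m_e,d_e)$ has the form $(s+\theta(s),\theta(s))$, and $m_f=d_f=0$. The pair $(m_h,d_h)$ is $(1,-1)$, $(-1,1)$, or $(\eta',0)$ with $|\eta'|\le1$. Thus, for two such data, each coordinate makes a nonpositive contribution to (2.4). For such a datum against (A), the left side of (2.4) is at most $-(S-2)+9<0$.

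Within (D), equality holds in (2.4), by (3.11).

Finally, let $(x,d)$ be in (D), and let $(x',d')$ be in one of the other groups. Put $X=m_e-s_*\ge0$ and $X'=s_*-m'_e\ge0$. By (3.11),
$$\begin{aligned}\langle d-d',m-m'\rangle&=(w\tan\beta-d'_e)(X+X')-m_fX'\tan\beta+d'_hm'_h\\&\le(1-d'_e)(X+X')+d'_hm'_h .\end{aligned}$$
For (B) and (C), we have $d_e'\ge1$ and $d_h'm_h'\le0$. For (A), we have $d_e'=S$, $X'\ge1$ and $d_h'm_h'=4$. In both cases the bound is nonpositive. Lemma 2.5 provides $T$, and $y_n\in F(T)$.

*Step 3. The CQ iterates.* We have $u_1=(S,0,2)$. Suppose that $u_k=(s_k,0,2\epsilon_k)$, and let $d$ be the associated vector. The step $h=(8/s_k,0,-4\epsilon_k)$ satisfies $\langle h,u_k\rangle=0$. By (3.9), it also satisfies $\langle h,d\rangle=\|d\|^2$. The point $u_k+h$ lies in the cone generated by $u_k$ and $d$, because $2/s_{k+1}<1/\theta(s_k)$. Hence $u_{k+1}=(s_{k+1},0,2\epsilon_{k+1})$. In particular, the second coordinate of $u_k$ vanishes for all $k\le N$.

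*Step 4. The monotone CQ iterates.* Since $Q(u_1)$ is the cut at $0$, we have $v_1=u_1$ and $v_2=u_2$. The point $y_3$ satisfies the first cut $Sz_e+2z_h\ge S^2+4$. Both cuts (3.10) are active at $y_3$, and $y_3$ lies in the cone of their normals. So $v_3=y_3$.

For $3\le k<n$, the point $y_{k+1}$ is the projection of $0$ onto the cut at $y_k$. We check that it satisfies all earlier cuts. The points $y_4,\dots,y_n$ have $z_h=0$ and $z_e\ge S+2.8$, so they satisfy the first three cuts. The cuts from (C) are lower bounds on $z_e$, and they hold at all subsequent points. For the cuts from (D), the vector $y_{n-M+j}-y_n$ is a nonpositive multiple of $a_j^\perp$, and $\langle a_j^\perp,a_i\rangle\le0$ for $i\le j$. Thus $v_k=y_k$ for $3\le k\le n$, and $v_n=p=(s_*,w,0)$.

By Step 3, $\|u_k-p\|\ge w=\|p\|\sin(M\beta)$ for $k\le N$. Finally,
$$\sin^2(M\beta)\ge\frac{M^2\beta^2}{2}=\frac{M}{8s_*}\ge\frac{n^2}{4800N}.\qquad\square$$

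**Remark 3.5.** By Lemma 2.1(i), Theorems 3.3 and 3.4 show that (3.1), (3.2) and Corollary 3.2 are all optimal up to absolute constants when $\alpha_k\equiv0$, $n\ge8$ and $N\ge n^2$. Solving for $N$ gives the orders $n^2\varepsilon^{-4}$ and $n^2\varepsilon^{-2}$ stated in the Introduction. The mappings in both examples depend on $n$ and $N$. We make no claim of optimality for parameters $\alpha_k$ bounded away from zero, and we have proved (3.2) only for $C=H$.

## References

1. K. Nakajo and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl. **279** (2003), 372–379.
2. Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.
3. H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.
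4. Y. Su, M. Shang and D. Wang, *Strong convergence of monotone CQ algorithm for relatively nonexpansive mappings*, Banach J. Math. Anal. **2** (2008), no. 1, 1–10.
5. W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.
6. S. He and T. Shi, *Strong convergence theorems by generalized CQ method in Hilbert spaces*, arXiv:2001.02194.
7. H. H. Bauschke, J. Chen and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639.
8. C. H. J. Pang, *First order constrained optimization algorithms with feasibility updates*, arXiv:1506.08247.
9. F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal. **24** (1967), 82–90.
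10. M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math. **22** (1934), 77–108.
11. E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson, *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*, SIAM J. Optim. **30** (2020), 2251–2271.
12. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
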